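\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{Histograms and Fused Density Estimators\\ Miss the Minimax Constant on Every Fixed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the risk guarantees for fused density estimation (FDE) can be improved. We consider densities whose logarithm has total variation at most $M$ on a connected geometric network with $o((nM^2)^{1/3})$ edges, where $M$ is bounded away from zero and $M\le\sqrt n$. When $M\to\infty$, the maximal Kullback--Leibler risk of the best deterministically tuned FDE is asymptotic to $(3\pi/8)^{2/3}(M/n)^{2/3}$. This is at least $1.36$ times the minimax risk. We then prove that, in both squared Hellinger and Kullback--Leibler loss and also for fixed $M$, no histogram with connected bins attains the minimax constant, however its bins are chosen from the data. Neither does FDE when it is tuned by an oracle who knows the true density. This second gap is universal but not explicit. Lastly, the minimax constant is the same on all of these networks, and FDE comes within a factor of five of it.
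\end{abstract}

\section{Introduction}

Densities of bounded variation are a natural setting for the irregular histogram. They may jump anywhere, and well-chosen bins achieve the optimal rate of convergence. Many rules for choosing bins have been proposed; see \cite{BR,LMSW} and their references. The fused density estimator (FDE) of Bassett and Sharpnack \cite{BS} chooses bins and heights together, by total variation penalized likelihood, and it applies to any geometric network. It is closely related to locally adaptive regression splines \cite{MvdG} and to taut string density estimates \cite{DK}.

In \cite{BS} it is shown that FDE has squared Hellinger risk $O(n^{-2/3})$ at every density of log-bounded variation, and that this exponent matches a minimax lower bound on an interval. What remains to be gained on an interval is therefore the leading constant. Pointwise limit laws for total variation denoising at a fixed signal are given in \cite{MvdG,GGC}. They do not determine the maximal risk, because the worst signals change with $n$. We compute it with the help of the energy of the Brownian taut string, which was studied in \cite{LS} and evaluated in \cite{LP}.

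\noindent{\bf Contribution 1.} We find the exact asymptotic maximal Kullback--Leibler risk of FDE over total variation balls of growing radius. For every deterministic tuning it exceeds the minimax risk by at least $36\%$. This result and the next two hold under the growth condition \eqref{A} below.

One might hope to remove the excess by tuning from the data, by refitting the heights as suggested in \cite{BS}, or by selecting the bins differently. Over Sobolev balls, simple linear estimators attain the minimax constant \cite{Pinsker,EP}. Over Besov bodies, the minimax Bayes method of \cite{DJ98} reduces the problem to scalar ones and shows that thresholding is nearly minimax. Total variation balls are only sandwiched between Besov bodies, so that reduction does not decide whether a histogram can be efficient.

\noindent{\bf Contribution 2.} We prove that every histogram with connected bins, and FDE with oracle tuning, miss the minimax constant by a universal factor. This holds in squared Hellinger and Kullback--Leibler loss, for fixed or growing radius.

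The paper \cite{BS} closes by asking whether some networks allow a faster rate than the interval. For a fixed network, perturbations along a single edge already rule this out. We show that the network cannot improve the constant either.

\noindent{\bf Contribution 3.} The minimax constant against which we measure FDE is the same on every fixed connected network. For a fixed radius it remains the same on networks with $o(n^{1/3})$ edges, and the exponent $1/3$ is sharp.

\subsection{Problem Statement}

A geometric network $G$ consists of $m$ compact intervals, its edges, glued at nodes. We assume that $G$ is connected, and rescale it to have total length one. The total variation $\TV(u)$ of a function on $G$ is the sum of its variations along the closed edges. We observe an iid sample of size $n$, with empirical measure $P_n$, from a distribution $P$ with density $f=e^g$ in
$$\cF_M=\Big\{e^g:\ \TV(g)\le M,\ \int_G e^g\,dx=1\Big\}.$$
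For $\lambda>1/(2n)$, the FDE is $\hat f_\lambda=e^{\hat g}$, where $\hat g$ minimizes
\begin{equation}\label{fde}
-P_n(g)+\lambda\TV(g)+\int_G e^g\,dx .
\end{equation}
By \cite[Section 2]{BS}, it exists almost surely and integrates to one. It is constant between consecutive observations and nodes, and at an observation it takes the larger of the two adjacent values.

The letter $D$ denotes either the Kullback--Leibler divergence $\KL$ or $4h^2$, where $h^2(f,\tilde f)=\frac12\int(f^{1/2}-\tilde f^{1/2})^2$. Thus
$$D(f,\tilde f)=\int f\,\ell(\tilde f/f)\,dx,\qquad \ell(r)=r-1-\log r\quad\text{or}\quad \ell(r)=2(\sqrt r-1)^2 .$$
In both cases $\ell(1+x)=x^2/2+O(|x|^3)$ near $x=0$, and $0\le\ell(r)\le(r-1)\log r$. Also $4h^2\le2\KL$. The minimax risk and the maximal risk of FDE are
$$R_n=\inf_{\tilde f}\sup_{f\in\cF_M}\E D(f,\tilde f),\qquad R_n(\lambda)=\sup_{f\in\cF_M}\E D(f,\hat f_\lambda).$$
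Both $G$ and $M$ may depend on $n$. We write
$$\eps=(M/n)^{1/3},\qquad k=(nM^2)^{1/3},\qquad\text{so that}\quad k=n\eps^2,\quad M=k\eps .$$
Our growth condition is
\begin{equation}\label{A}
\inf_n M>0,\qquad M\le\sqrt n,\qquad m=o(k). \tag{A}
\end{equation}
It holds for large $n$ whenever the network and the radius are fixed.

\section{The Maximal Risk of FDE}\label{sec:fde}

The main result of this section is an asymptotic formula for the maximal risk as a function of the tuning parameter.

\begin{theorem}\label{thm:fde}
Assume \eqref{A}, and let $\lambda=\tau/(n\eps)$ with $\tau>0$ fixed. For both losses,
\begin{equation}\label{formula}
R_n(\lambda)\le(1+o(1))\Big(\lambda M+\frac{\pi^2}{48n^2\lambda^2}\Big)=\Big(\tau+\frac{\pi^2}{48\tau^2}+o(1)\Big)\eps^2 .
\end{equation}
If $D=\KL$ and $M\to\infty$, then equality holds in \eqref{formula}, and
$$\inf_{\lambda>1/(2n)}R_n(\lambda)\sim\Big(\frac{3\pi}{8}\Big)^{2/3}\Big(\frac Mn\Big)^{2/3}.$$
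In that case the infimum is attained asymptotically by $\lambda=(\pi^2/(24n^2M))^{1/3}$.
\end{theorem}

The first term in \eqref{formula} is the cost of a single tall spike, of mass just below $2\lambda$, which FDE erases. The second is the noise that FDE fits on the rest of the network. The upper bound comes from comparing FDE with a fit to the noise alone. We record the ingredients here, and give all proofs in Appendix \ref{AppA}.

Call a bounded function $q$ \emph{feasible} if $|P_n(u)-\int uq|\le\lambda\TV(u)$ for every $u$ of bounded variation.

\begin{lemma}[Optimality Conditions]\label{lem:opt}
Let $Z=P_n-\hat f_\lambda\,dx$. Almost surely:
\begin{enumerate}
\item[(i)] $\hat f_\lambda$ is feasible, and $Z(\hat g)=\lambda\TV(\hat g)$.
\item[(ii)] $\hat f_\lambda\ge\min(\lambda,1)$. Hence $D(f,\hat f_\lambda)\le4+\TV(g)+\log(2n)$.
\item[(iii)] If $q$ is feasible, then $\inf q\le\hat f_\lambda\le\sup q$ almost everywhere.
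\item[(iv)] Among any three jumps of $\hat f_\lambda$ interior to one edge, there are two, $x<y$, with $|Z([x,y])|\le2/n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Basic Inequality]\label{lem:basic}
For each $\eta\in(0,1]$ there is $y_\eta\in(0,1]$ with the following property. If $q=(1+w)f$ is feasible and $\|w\|_\infty\le y_\eta$, then
$$D(f,\hat f_\lambda)\le(1+\eta)\Big[\lambda\TV(g)-\Big(P_n(g)-\int gq\Big)+\frac12\int w^2f\Big].$$
\end{lemma}

We will choose $q$ so that the middle term has nearly zero mean. The last term is then governed by the following known result. Throughout, $c_*=\pi^2/24$.

\begin{theorem}[\cite{LS,LP}]\label{thm:string}
Let $W$ be a standard Brownian motion and $r>0$. Minimize $L^{-1}\int_0^L(\chi')^2$ over absolutely continuous $\chi$ with $|\chi-W|\le r$ and $\chi(0)=0$, with or without the pinning constraint $\chi(L)=W(L)$. As $L\to\infty$, the minimum converges in mean to $c_*/r^2$.
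\end{theorem}

The convergence is from \cite{LS} and the value is from \cite{LP}. The pinned minimizer is the \emph{taut string}. It is unique, and so it is an odd function of $W$. It also minimizes the integral of every convex function of $\chi'$ (see \cite{LP}), and so it is Lipschitz.

The limit for the unpinned problem is unchanged if $\chi(0)$ is left free as well. To see this, take a Lipschitz function $\chi_0$ in the tube over $[0,1]$ with $\chi_0(0)=0$, and replace $\chi(s)$ by $(1-s)\chi_0(s)+s\chi(s)$ there. This increases $\|\chi'\|_2$ by at most $\|\chi_0'\|_\infty+2$, which does not depend on $L$.

\section{Statistical Limits}\label{sec:limits}

We now compare FDE with the best possible estimator. The benchmark is a constant $\kappa$, which is defined by a white noise problem in Appendix \ref{AppB}.

\begin{theorem}\label{thm:minimax}
There is a universal constant $\kappa$, with $0.224\le\kappa\le(\pi^2/18)^{1/3}<0.82$, such that under \eqref{A} and for both losses,
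$$R_n\sim\kappa\,(M/n)^{2/3}.$$
\end{theorem}

Since $(3\pi/8)^{2/3}=1.115\ldots$, Theorems \ref{thm:fde} and \ref{thm:minimax} bound the possible improvement from both sides.

\begin{corollary}\label{cor:gap}
Assume \eqref{A}. For both losses, $\limsup_n\inf_\lambda R_n(\lambda)/R_n<5$. If $D=\KL$ and $M\to\infty$, then
$$\liminf_{n\to\infty}\ \inf_{\lambda>1/(2n)}\frac{R_n(\lambda)}{R_n}\ge\Big(\frac{81}{32}\Big)^{1/3}>1.36 .$$
\end{corollary}

\subsection{A Lower Bound for All Histograms}

A \emph{histogram} partitions $G$ into finitely many connected bins of positive length, and spreads the empirical mass of each bin uniformly over it. The bins, and their number, may depend on the data in any way.

We treat histograms and FDEs together. Let $\cH_n$ be the random set of piecewise constant densities $\tilde f$ with the following property: among any three jumps interior to one edge there are two, $x<y$, such that
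\begin{equation}\label{interp}
\Big|\int_x^y\tilde f-P_n([x,y])\Big|\le\frac2n .
\end{equation}
Every histogram belongs to $\cH_n$, because the interval between two of its jumps is a union of bins, up to its endpoints. This includes the refitted FDE. Every FDE belongs to $\cH_n$ by Lemma \ref{lem:opt}(iv).

\begin{theorem}\label{thm:hist}
There is a universal constant $c_0>0$ such that the following hold under \eqref{A}, for both losses.
\begin{enumerate}
\item[(i)] Every sequence of estimators $\tilde f_n$ with values in $\cH_n$ satisfies
$$\liminf_{n\to\infty}\ \eps^{-2}\sup_{f\in\cF_M}\E D(f,\tilde f_n)\ge\kappa+c_0 .$$
\item[(ii)] FDE with oracle tuning satisfies
$$\liminf_{n\to\infty}\ \eps^{-2}\sup_{f\in\cF_M}\E\Big[\inf_{\lambda>1/(2n)}D(f,\hat f_\lambda)\Big]\ge\kappa+c_0 .$$
\end{enumerate}
\end{theorem}

Part (ii) covers the tuning in the rate theorems of \cite{BS}, which depends on both the sample and the true density.

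\emph{Proof Sketch} (full proof in Appendix \ref{AppA}). An efficient estimator must be close to the posterior mean under a nearly least favorable prior. Cut the edges into windows of length $\delta/k$, with $\delta$ small. A member of $\cH_n$ that jumps in most windows is forced by \eqref{interp} to follow the noise. An accurate member is therefore flat on a fixed fraction of the windows.

The posterior mean, however, is far from flat on most windows. Otherwise the prior would often rule out a Haar bump on a window, and adding such bumps with small probability would produce a prior harder than the minimax bound allows. The argument draws on two classical ideas: the analyticity of Bayes rules, as used in admissibility theory \cite{Sacks,Brown}, and priors with rare large coordinates \cite{DJ94}.

\subsection{Networks with Many Edges}

For fixed $M$, condition \eqref{A} allows $m=o(n^{1/3})$. Beyond this range the network can improve the rate.

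\begin{proposition}\label{prop:star}
Let $M$ be fixed and let $G$ be the star with $m$ equal edges. If $m/n^{1/3}\to\infty$, then $R_n=o(n^{-2/3})$ for both losses.
\end{proposition}

We do not determine the value of $\kappa$, a numerical value for $c_0$, or the exact Hellinger constant of FDE. The estimator that attains $\kappa$ in our proof uses $M$ and is not intended for computation.

\appendix
\section{Appendix: Proofs}\label{AppA}

\subsection{Empirical Process Results}

We use the depth-first embedding of \cite{DFS,BS}. Take a closed walk that traverses every edge twice, and lay the edges end to end in the order and direction of their first traversal. This identifies $G$, up to its nodes, with $[0,1]$. We call the $m-1$ joints \emph{seams}. A function $u$ on $G$ has variation at most $2\TV(u)$ on $[0,1]$. Its variations over disjoint seam-free intervals sum to at most $\TV(u)$.

Suppose a signed measure $\rho$ on an open interval $I$ has total mass zero, and its distribution function is bounded by $r$ in absolute value. Integration by parts gives
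\begin{equation}\label{parts}
|\rho(u)|\le r\TV(u|_I).
\end{equation}
Let $F$ be the distribution function of $P$ on $[0,1]$, and let $U(x)=P_n(F\le x)-x$. The law of $U$ does not depend on $f$. If $S$ is Lipschitz and $S(0)=0$, put
$$q_S=(1+S'\circ F)f .$$
Then $P_n-q_S\,dx$ has distribution function $(U-S)\circ F$.

\begin{lemma}\label{lem:lip}
Let $I\subset[0,1]$ be an interval of length $Lnr^2$, where $r>1/n$. Let $\Lambda$ be the least Lipschitz constant of a function $S$ on $I$ that agrees with $U$ at the endpoints and satisfies $|S-U|\le r$. Then $\Lambda<\infty$ almost surely, and
$$\bP(nr\Lambda>x)\le4Lx\,e^{-x/35}\qquad\text{for }2/L\le x\le nr .$$
In particular, if $L$ stays in a compact subset of $(0,\infty)$, then $nr\min(\Lambda,1)$ has bounded moments of every order.
\end{lemma}

\begin{proof}
Finiteness holds because the jumps of $U$ have size $1/n<r$. Put $v=nr^2/x$, so that $r\le v\le1/2$. Cut $I$ into $\lceil Lx\rceil\le2Lx$ equal cells, whose length lies in $[v/2,v]$. Suppose that on each cell $U$ stays within $r/2$ of its initial value. Then its linear interpolant is within $r$ of $U$, and has slope at most $r/v=x/(nr)$.

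The process $U(s)/(1-s)$ is a martingale. By Doob's inequality and Bernstein's bound on the moment generating function, a given cell fails with probability at most
$$2\exp\Big(-\frac{n(r/4)^2}{2(v+r/12)}\Big)\le2e^{-x/35}.$$
A union bound finishes the proof.
\end{proof}

\subsection{Proofs from Section \ref{sec:fde}}

\emph{Proof of Lemma \ref{lem:opt}.}
Evaluate \eqref{fde} at $\hat g+su$ and let $s\to0$ from both sides. Since $\TV(\hat g+su)\le\TV(\hat g)+|s|\TV(u)$, this gives feasibility. Now let $u$ be $\hat g$, or the indicator of an upper level set $A$ of $\hat g$. As $\hat g$ takes finitely many values, $\TV(\hat g+su)=\TV(\hat g)+s\TV(u)$ for small $|s|$. This proves (i), and also
$$Z(A)=\lambda\TV(1_A).$$

For (ii), we may assume that $\hat g$ is not constant. With $A=\{\hat g>\min\hat g\}$, connectedness gives $\TV(1_A)\ge1$. Hence $\min\hat f_\lambda\ge\int_{A^c}\hat f_\lambda\ge\lambda$. The bound on $D$ follows because $\sup g\le\TV(g)$ and $h^2\le1$.

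For (iii), every upper level set $A$ satisfies $\int_A\hat f_\lambda\le\int_Aq$, and the two functions have the same total mass. Apply this to $\{\hat f_\lambda>\sup q\}$ and to $\{\hat f_\lambda\ge\inf q\}$.

For (iv), two of the three jumps, $x<y$, have the same direction. Let $u=1_{[x,y)}$ if they are upward and $u=1_{(x,y]}$ if they are downward. Then $\TV(\hat g+su)$ is constant for small $|s|$, so $Z(u)=0$. \qed

\emph{Proof of Lemma \ref{lem:basic}.}
Feasibility of $q$ and Lemma \ref{lem:opt}(i) give $\int(\hat f_\lambda-q)\hat g\le0$ and $Z(g)\le\lambda\TV(g)$. Therefore
$$\int(\hat f_\lambda-q)(\hat g-g)\le\lambda\TV(g)-\Big(P_n(g)-\int gq\Big).$$
It remains to check that, for all $r>0$ and $|w|\le y_\eta$,
$$\ell(r)\le(1+\eta)\big[(r-1-w)\log r+w^2/2\big].$$
With $x=r-1$, the right side minus the left is $\frac\eta2x^2+\frac{1+\eta}2(x-w)^2$ plus terms of third order. It is thus nonnegative when $|x|,|w|\le x_\eta$, for some $x_\eta\in(0,1)$. If $|x|>x_\eta$ and $|w|\le y_\eta:=\eta x_\eta/(1+\eta)$, the right side is at least $(r-1)\log r\ge\ell(r)$. \qed

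\emph{Proof of the upper bound in Theorem \ref{thm:fde}.}
Fix $\eta\in(0,1/4)$ and put $\tau'=(1-2\eta)\tau$. By Theorem \ref{thm:string}, choose $L$ such that the taut string $\chi$ of radius $\tau'$ on $[0,L]$ has $\E\|\chi'\|_2^2\le(c_*/\tau'^2+\eta)L$.

Cut the domain of $U$ into $\lfloor k/L\rfloor$ blocks of equal length $p\sim L/k$. On the block starting at $a$, set
$$W_n(s)=n\eps\,[U(a+sp/L)-U(a)],\qquad0\le s\le L .$$
The law of $W_n$ is the same for every block and every $f$, and it converges to that of Brownian motion. After enlarging the probability space, we attach to each block a Brownian motion $W$ with $\|W_n-W\|_\infty\to0$ in probability. We use the same joint law on each block.

We define $S$ block by block. Suppose the block corresponds to a seam-free interval, that $\|W_n-W\|_\infty\le\eta\tau/2$, and that $\|\chi'\|_\infty\le\eps^{-1/2}$. In the coordinates of $W_n$, we then take $S$ to be
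$$S_n(s)=\chi(s)+\frac sL\big(W_n(L)-W(L)\big).$$
In all other cases we take the function of Lemma \ref{lem:lip}, with $r=\eta\lambda/2$. Thus $S=U$ at the ends of the blocks. Moreover $|S-U|\le(1-\eta)\lambda$ on seam-free blocks, and $|S-U|\le\eta\lambda/2$ on the others. By \eqref{parts}, $q_S$ is feasible.

Let $\Omega$ be the event that $\Lambda\le y_\eta$ on every block. Since $nr\asymp1/\eps\ge n^{1/6}$, the probability of $\Omega^c$ is smaller than any power of $1/n$. By Lemma \ref{lem:opt}(ii), this event contributes $o(\eps^2)$ to the risk. On $\Omega$, for large $n$, Lemma \ref{lem:basic} applies with $w=S'\circ F$. We bound the expectations of its last two terms.

Each block contributes $(1+o(1))\|S_n'\|_2^2/n$ to $\int w^2f$, where $S_n$ denotes $S$ in the block's coordinates. On a seam-free block, the second definition of $S$ is used with probability $o(1)$. There are at most $m=o(k)$ other blocks. The moment bound in Lemma \ref{lem:lip} therefore gives
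$$\E\Big[1_\Omega\int w^2f\Big]\le\big(c_*/\tau'^2+\eta+o(1)\big)\eps^2 .$$

Next, $\E(W-\chi)(s)=0$ because $\chi$ is odd in $W$. By bounded convergence, $\E(U-S)=o(\lambda)$ uniformly on seam-free blocks. On the other blocks, $|\E(U-S)|\le\eta\lambda/2$. Integrating by parts and using Fubini's theorem,
$$\Big|\E\Big(P_n(g)-\int gq_S\Big)\Big|\le(\eta+o(1))\lambda M .$$
The variable in this expectation is bounded by $\lambda M$, so the same holds after restriction to $\Omega$. All bounds are uniform over $\cF_M$, and $\lambda M=\tau\eps^2$. Letting $\eta\to0$ proves \eqref{formula}. \qed

\emph{Proof of the lower bound in Theorem \ref{thm:fde}.}
Let $D=\KL$ and $M\to\infty$. Suppose $\lambda=\tau_n/(n\eps)>1/(2n)$, with $\tau_n\to\tau\in[0,\infty]$. We show that
\begin{equation}\label{lowgoal}
\liminf\eps^{-2}R_n(\lambda)\ge\tau_-+\frac{c_*}{2\tau_+^2}\qquad\text{whenever }0<\tau_-<\tau<\tau_+ .
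\end{equation}
If $\tau=0$, we omit the first term and take $f=1$ below. If $\tau=\infty$, we omit the second term. The theorem then follows by passing to subsequences, since $\tau+c_*/(2\tau^2)$ has minimum $\frac32c_*^{1/3}=(3\pi/8)^{2/3}$, attained at $\tau=c_*^{1/3}$.

Put $a=2\tau_-/(n\eps)$. Inside the longest edge, take concentric intervals $I\subset I'$ of lengths $ae^{1-M/2}$ and $1/(2m)$. Note that $a/|I'|\to0$. Define
$$f=1-a+\frac{a}{|I|}1_I .$$
For large $n$, the ratio of the two values of $f$ is at most $e^{M/2}$, so $f\in\cF_M$.

\emph{The spike.} Fix $\sigma>0$ with $\tau_-+2\sigma<\tau$. Apply Lemma \ref{lem:lip} to all of $[0,1]$, with $r=\sigma/(n\eps)$ and $x$ a large multiple of $\log n$. With probability tending to one, $w=S'\circ F$ satisfies $\|w\|_\infty=O(\eps\log n)=o(1)$. Let $a'=a|I|^{-1}\int_I(1+w)$, and move this much of the mass of $q_S$ from $I$ to $I'$:
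$$q=(1-a)(1+w)+\frac{a'}{|I'|}1_{I'} .$$
The distribution functions of two concentric uniform distributions differ by at most $1/2$. Hence the distribution function of $q_S-q$ on $I'$ is bounded by $(1+o(1))a/2$. By \eqref{parts},
$$\Big|P_n(u)-\int uq\Big|\le\big(2r+(1+o(1))a/2\big)\TV(u)\le\lambda\TV(u).$$
So $q$ is feasible, and $\hat f_\lambda\le2$ by Lemma \ref{lem:opt}(iii). With probability tending to one, it follows that
$$\int_If\,\ell(\hat f_\lambda/f)\ge a(M/2-3)=(\tau_--o(1))\eps^2 .$$

\emph{The noise.} Fix $L$. As $m=o(k)$, there are $(1-o(1))k/L$ disjoint intervals of $P$-mass $L/k$ that lie inside edges and avoid $I$. Parametrize one of them by $x_s$, $0\le s\le L$, where $P([x_0,x_s])=s/k$. Set
$$W_n(s)=n\eps(P_n-P)([x_0,x_s]),\qquad\psi(s)=n\eps\int_{x_0}^{x_s}(\hat f_\lambda-f).$$
Feasibility of $\hat f_\lambda$ shows that $W_n-\psi$ has oscillation at most $2\tau_n$. After adding a constant to $\psi$, we have $|\psi-W_n|\le\tau_+$. The loss on the interval is
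$$\frac1n\int_0^L\eps^{-2}\ell(1+\eps\psi')\,ds\ge\frac{E_n}n,$$
where $E_n$ is the infimum of the integral over all $\psi$ in this tube.

Use a representation in which $W_n\to W$ uniformly almost surely. The convex functions $\eps^{-2}\ell(1+\eps x)$ converge locally uniformly to $x^2/2$. Thus a sequence $\psi_n$ in the tubes with bounded integrals has uniformly integrable derivatives, and a subsequence converges uniformly to an absolutely continuous $\psi$ with $|\psi-W|\le\tau_+$. Jensen's inequality on the cells of an arbitrary finite partition bounds the lower limit of the integrals by $\frac12\|\psi'\|_2^2$ from below.

By Fatou's lemma and the free-endpoint form of Theorem \ref{thm:string},
$$\liminf_{L\to\infty}\ \liminf_{n\to\infty}\ \E E_n/L\ge c_*/(2\tau_+^2).$$
Summing over the intervals and adding the loss on $I$ proves \eqref{lowgoal}. \qed

\subsection{Proofs from Section \ref{sec:limits}: Lower Bounds}

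This subsection and the next use the notation and results of Appendix \ref{AppB}, which do not depend on them. The numerical bounds on $\kappa$ are Proposition \ref{prop:kappa}.

\emph{Proof of the lower bound in Theorem \ref{thm:minimax}.}
Fix $\zeta>0$ and a $\zeta$-optimal prior $\Pi$ on $[0,L]$. Let $B$ bound the functions in its support. Place $J=(1-o(1))k/L$ disjoint blocks of length $L/k$ inside the edges, and draw $\theta_1,\dots,\theta_J$ independently from $\Pi$. On the $i$th block, with left endpoint $z_i$, let
$$f(z_i+s/k)=1+\eps\theta_i(s),\qquad0\le s\le L,$$
and let $f=1$ elsewhere. This is a density because each $\theta_i$ has mean zero. Also $\TV(\log f)\le(1+o_P(1))\eps JL$. If the $o(1)$ in $J$ vanishes slowly enough, then $f\in\cF_M$ with probability tending to one. It therefore suffices to prove lower bounds on the loss that hold with probability tending to one, under the joint law of $f$ and the sample.

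Given the sample, the $\theta_i$ are independent. Let $\mu_i$ be their posterior means. Let $W_{n,i}(s)=n\eps(P_n-P)([z_i,z_i+s/k])$. By Taylor expansion, the log-likelihood of a support point $\theta'$ on block $i$ is
$$\int\theta'\,dW_{n,i}+\langle\theta',\theta_i\rangle-\tfrac12\|\theta'\|^2+o_P(1).$$
Hence $(\theta_i,W_{n,i},\mu_i)$ converges in law to the triple $(\theta,W,\mu)$ of the white noise model. Any two blocks converge jointly to independent copies, and the blocks are exchangeable. By Chebyshev's inequality, averages over the blocks of bounded continuous functionals obey the weak law of large numbers. Writing $\theta$ and $\mu$ for the concatenations on $[0,JL]$, we obtain
\begin{equation}\label{bayes}
\|\mu-\theta\|^2\ge(2\kappa-\zeta-o_P(1))k .
\end{equation}

For a density $\tilde f$, let $\vartheta$ be $(\tilde f-1)/\eps$ in the same coordinates, clipped to $[-B,B]$. Clipping lowers the integrand of $D$. Thus, uniformly in $\tilde f$,
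\begin{equation}\label{clip}
D(f,\tilde f)\ge(1-o(1))\frac{\|\vartheta-\theta\|^2}{2n}.
\end{equation}
Suppose $\tilde f$ is a function of the sample. Given the sample, $\langle\vartheta-\mu,\mu-\theta\rangle$ is a sum of independent centered terms, and the $i$th is bounded by $2B\sqrt L\,\|\vartheta_i-\mu_i\|$. By Hoeffding's inequality, with probability tending to one the sum is $O(\sqrt{\log n})\|\vartheta-\mu\|$, simultaneously for any polynomial number of estimators. For all of them,
\begin{equation}\label{pyth}
\|\vartheta-\theta\|^2\ge\|\mu-\theta\|^2+\tfrac12\|\vartheta-\mu\|^2-O(\log n).
\end{equation}
Combining \eqref{bayes}--\eqref{pyth} and letting $\zeta\to0$ gives $\liminf\eps^{-2}R_n\ge\kappa$. \qed

\emph{Proof of Theorem \ref{thm:hist}.}
For a Brownian motion $W$, let
$$p_0=\bP\Big(\min_{[2,3]}W>\max_{[0,1]}W+1,\ \ \min_{[4,5]}W>\max_{[2,3]}W+1\Big)>0 .$$
Set $\delta=\beta=p_0/1000$, and let $\gamma$ and $\zeta_0$ be given by Lemma \ref{lem:haar}. Use the preceding construction, with $\zeta=\min(\zeta_0,\gamma^2)$ and with $L$ a multiple of $5\delta$. Cut $[0,JL]$ into windows of length $\delta$, with Haar functions $\phi_j$. By Lemma \ref{lem:haar} and the law of large numbers above,
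\begin{equation}\label{few}
\#\{j:|\langle\mu,\phi_j\rangle|\le\gamma\}\le(2+o_P(1))k .
\end{equation}

Arrange the windows in consecutive groups of five. Call a group \emph{steep} if every value of $W_{n,i}$ on its third window exceeds every value on its first by more than $\sqrt\delta$, and likewise for the fifth and the third. By Brownian scaling, the number of steep groups is at least
$$(p_0-o_P(1))\frac{k}{5\delta}=(200-o_P(1))k .$$

Let $\tilde f$ be any member of $\cH_n$. Suppose it jumps inside each of the first, third and fifth windows of a steep group. Then \eqref{interp} gives $x<y$ in that group with
$$\int_x^y(\tilde f-f)\ge\frac{\sqrt\delta}{n\eps}-\frac2n\ge d:=\frac{\sqrt\delta}{2n\eps}.$$
Here $v:=P([x,y])\le6\delta/k$ and $d=o(1/k)$. For large $n$, the triangle inequality in $L^2$ gives
$$2\int_x^y\big(\tilde f^{1/2}-f^{1/2}\big)^2\ge2\big(\sqrt{v+d}-\sqrt v\big)^2\ge\frac{2d^2k}{25\delta}=\frac1{50n}.$$
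If $D(f,\tilde f)\le\eps^2$, then $4h^2(f,\tilde f)\le2k/n$, and so this can happen in at most $100k$ groups. Thus $\tilde f$ is constant on at least $(100-o_P(1))k$ windows. On each of them $\langle\vartheta,\phi_j\rangle=0$. By \eqref{few} and Bessel's inequality, with probability tending to one,
\begin{equation}\label{far}
\text{every }\tilde f\in\cH_n\text{ satisfies}\quad D(f,\tilde f)>\eps^2\quad\text{or}\quad\|\vartheta-\mu\|^2\ge97\gamma^2k .
\end{equation}
Together with \eqref{bayes}--\eqref{pyth}, this gives $D(f,\tilde f_n)\ge\min(1,\kappa+23\gamma^2)\,\eps^2$ with probability tending to one. Since $\kappa<1$ and $\gamma$ is universal, (i) follows.

For (ii), the bounds \eqref{clip} and \eqref{far} already hold for all $\lambda$ at once. It remains to extend \eqref{pyth} to the whole path. If $\lambda\ge1$, the constant $1$ is feasible, so $\hat f_\lambda=1$. For $1/(2n)<\lambda<\lambda'$, Lemma \ref{lem:opt}(i) gives
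$$4\int\big(\hat f_\lambda^{1/2}-\hat f_{\lambda'}^{1/2}\big)^2\le\int(\hat f_\lambda-\hat f_{\lambda'})(\hat g_\lambda-\hat g_{\lambda'})\le(\lambda'-\lambda)\TV(\hat g_\lambda).$$
With probability tending to one, the observations are at distance at least $n^{-3}$ from each other and from the nodes. Then $\hat f_\lambda\le n^3$ at every observation. Since $\int\hat f_\lambda\hat g_\lambda\ge0$, we get $\lambda\TV(\hat g_\lambda)\le P_n(\hat g_\lambda)\le3\log n$.

Now take a grid of mesh $n^{-5}$ in $(1/(2n),1]$. Rounding $\lambda$ up to the grid changes $\vartheta$ by $o(1/n)$ in norm, while all norms in \eqref{pyth} are $O(\sqrt k)$. The grid has polynomial size, so \eqref{pyth} holds for all $\lambda$ simultaneously. \qed

\subsection{Proofs from Section \ref{sec:limits}: Upper Bounds}

We first build an estimator for a single block. The function $V$ is defined in \eqref{V}.

\begin{lemma}\label{lem:local}
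Fix $a,\alpha>0$. For all large $N$, there is a density estimator $f^*$ based on $N$ observations in $[0,1]$ such that, for every density $f$ with $t:=\sqrt N\TV(\log f)<\infty$,
$$2N\,\E D(f,f^*)\le V(a)+1+(a+2\alpha)t .$$
\end{lemma}

\begin{proof}
There is a constant $C_0\ge1$ such that
\begin{equation}\label{tri}
x\ell(y'/x)\le C_0\big[x\ell(y/x)+(y-y')^2\big]\qquad\text{for }x>0\text{ and }y,y'\in[1/2,2].
\end{equation}
Indeed, $x\ell(y/x)\asymp(x-y)^2$ for $x\le10$, and the two losses are comparable for $x>10$. By decreasing $\alpha$, we may assume that $C_0\alpha\le a/2$.

\emph{An estimator for all $t$.} Let $\tilde f$ be the FDE with $\lambda=\alpha/(16\sqrt N)$, and put $X=2ND(f,\tilde f)$. Apply Lemma \ref{lem:lip} on $[0,1]$ with $r=\lambda$, and Lemma \ref{lem:basic} with $\eta=1$. On the event $\Lambda\le y_1$ they give $X\le\alpha t/2+2N\Lambda^2$. The complementary event has probability $O(e^{-c\sqrt N})$, and Lemma \ref{lem:opt}(ii) applies there. Hence
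$$(\E X^2)^{1/2}\le\alpha t+C_\alpha$$
for a constant $C_\alpha$. Put $t_0=C_\alpha/\alpha$. By Lemma \ref{lem:opt}(iii), $\sqrt N\|\tilde f-1\|_\infty$ is bounded in probability, uniformly over $t\le t_0$.

\emph{An estimator for $t\le T$.} Fix $T$, and let $\Theta$ be the set of mean-zero functions on $[0,1]$ of variation at most $2T$. The pairs $(\theta,\TV(\theta))$, $\theta\in\Theta$, form a totally bounded subset of $L^2\times\mathbb R$. Take a finite net $\{\theta_i\}$ for them. Apply the minimax theorem to the white noise model on this net, with loss $\|\mu-\theta_i\|^2-a\TV(\theta_i)$. It gives a prior whose posterior mean $\mu$ has risk at most $V(a)$ at every $\theta_i$. The law of the observation is Lipschitz from $\theta\in L^2$ to total variation distance, and $\|\mu\|_\infty\le2T$. For a fine enough net, therefore,
$$\E_\theta\|\mu-\theta\|^2\le V(a)+\tfrac14+a\TV(\theta)\qquad\text{for all }\theta\in\Theta .$$
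The rule $\mu$ is a bounded continuous function of the statistics $\int\theta_i\,dY$. Replace these by $\sqrt NP_N(\theta_i)$, and set $f^\circ=1+\mu/\sqrt N$. If $t\le T$, then $\theta=\sqrt N(f-1)$ has variation $t+o(1)$. The new statistics have means $\langle\theta_i,\theta\rangle$, and their covariances tend to $\langle\theta_i,\theta_j\rangle$. By the central limit theorem, uniformly over $t\le T$ and for large $N$,
$$2N\,\E D(f,f^\circ)=\E\|\mu-\theta\|^2+o(1)\le V(a)+\tfrac12+at .$$

\emph{Combining the two.} Let $f^*=f^\circ$ if $\sqrt N\|\tilde f-1\|_\infty\le B$ and $\|\mu\|\le B$, and let $f^*=\tilde f$ otherwise. For $t\le t_0\le T$ and large $N$, the last display bounds $\E\|\mu\|^2$ independently of $T$. We may thus choose $B$, independently of $T$, so that the second case has probability at most $(4C_\alpha)^{-2}$ when $t\le t_0$. Then choose $T\ge t_0$ with $C_0(C_\alpha+8B^2)\le aT/2$.

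If $t\le t_0$, the Cauchy--Schwarz inequality shows that the second case adds at most $1/2$ to the bound for $f^\circ$. If $t_0<t\le T$, it adds at most $\E X\le2\alpha t$. If $t>T$, then \eqref{tri} gives $2ND(f,f^*)\le C_0(X+8B^2)$, whose mean is at most $at$.
\end{proof}

\emph{Proof of the upper bound in Theorem \ref{thm:minimax}.}
Fix $a,\eta>0$, and let $N=\lceil(4\kappa/(3a\eps))^2\rceil$. Discard at most $N=o(n)$ observations, so that $J(N+1)-1$ remain. Note that $J\asymp k$. Embed $G$ in $[0,1]$, and cut at the order statistics whose ranks are multiples of $N+1$.

Given the cuts, each of the $J$ blocks contains $N$ independent draws from the conditional density on that block. Estimate this density, rescaled to $[0,1]$, by Lemma \ref{lem:local}. Use the parameters $(a,\eta a/2)$ on seam-free blocks and $(\eta a/2,\eta a/4)$ on the others. Give each block mass $1/J$. The block losses $D_i$ satisfy
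$$2N\sum_i\E[D_i\mid\text{cuts}]\le J(V(a)+1)+m\big(V(\eta a/2)+1\big)+(1+3\eta)a\sqrt NM .$$

Let $p_i$ be the true block masses. The chain rule for $\KL$, or the corresponding identity for the Hellinger affinity, bounds the total loss by
$$2J\sum_i(p_i-1/J)^2+\max_ip_i\cdot\sum_iD_i .$$
The vector $(p_i)$ is Dirichlet with all parameters equal to $N+1$. So the first term has mean at most $2/N$. Also $\E\max_ip_i\sim1/J$, because $N/\log J\to\infty$. As $m=o(J)$,
$$R_n\le(1+o(1))\Big[\frac{V(a)+5}{2N}+(1+3\eta)\frac{a\sqrt NM}{2n}\Big].$$
Divide by $\eps^2$, and let $n\to\infty$, then $a\to0$ and $\eta\to0$. By \eqref{V}, the two terms have upper limits at most $\kappa/3$ and $2\kappa/3$. \qed

\emph{Proof of Proposition \ref{prop:star}.}
If $\mathcal N$ densities approximate every member of a class within $\KL$ divergence $d$, then its minimax $\KL$ risk is at most $d+(\log\mathcal N)/n$ \cite{YB}. On $\cF_M$ with $M$ fixed, $\KL$ is at most a constant times the squared $L^2$ distance between log-densities. It thus suffices to show, for each $\eta>0$, that the log-densities have $L^2$ entropy $o(n^{1/3})$ at radius $3\delta$, where $\delta=\eta n^{-1/3}$.

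Specifying the value of $g$ at the center to within $\delta$ costs entropy $O(\log n)$. If $m\ge M^2/\delta^2$, this value alone approximates $g$. Otherwise let $j=\lceil M^2/(\delta^2m)\rceil$, and select the $j$ edges of largest variation. Replacing $g$ by its central value on the remaining edges causes squared error at most $M^2/(jm)\le\delta^2$.

The selected edges have total length $j/m$. By the entropy bound for functions of bounded variation \cite[Appendix B]{BS}, the restrictions of $g$ to them have $\delta$-entropy $O(M\sqrt{j/m}/\delta)=O(j)$. With $\omega=m/n^{1/3}$, the total entropy is at most
$$j\log(em/j)+O(j+\log n)=O\big(n^{1/3}\omega^{-1}\log\omega+\log n\big)=o(n^{1/3}).$$
The Hellinger case follows from $4h^2\le2\KL$. \qed

\section{Appendix: White Noise Results}\label{AppB}

A \emph{prior} $\Pi$ on $[0,L]$ is a finitely supported distribution on functions $\theta$ of bounded variation with $\int\theta=0$. We observe $dY=\theta\,dx+s^{-1/2}dW$. Let $\mu$ be the posterior mean and $b_s(\Pi)=\E\|\mu-\theta\|^2$. We take $s=1$ unless stated otherwise, and write $b=b_1$.

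This model is finite dimensional. With $\Sigma$ the posterior covariance, we have the identities \cite{GSV,PP}
\begin{equation}\label{immse}
I(\theta;Y)=\frac12\int_0^1b_s\,ds,\qquad\frac{d}{ds}b_s=-\E\tr\Sigma^2 .
\end{equation}
Let $t(\Pi)=\E\TV(\theta)$, and let $t^\circ(\Pi)$ be the same quantity when $\theta$ is extended by zero to the line. Define
\begin{equation}\label{kappa}
\kappa=\sup_{L,\,\Pi}\ \frac{b(\Pi)}{2L^{1/3}\,t^\circ(\Pi)^{2/3}},
\end{equation}
where the supremum is over priors that are not point masses.

The ratio in \eqref{kappa} is invariant under the isometries $\theta\mapsto\sqrt A\,\theta(A\,\cdot)$. Concatenating $R$ independent copies multiplies $L$ and $b_s$ by $R$, and multiplies $t^\circ$ by at most $R$.

\begin{proposition}\label{prop:kappa}
We have $0.224\le\kappa\le(\pi^2/18)^{1/3}$.
\end{proposition}

\begin{proof}
Put independent random signs on $R$ unit cells. The Bayes risk per cell is $e^{-1/2}\,\E[1/\cosh\xi]=0.4496$ to four places, where $\xi$ is standard normal. Subtracting the mean of $\theta$ lowers the total Bayes risk by at most $1$, and gives a prior with $t^\circ\le R+3$. Letting $R\to\infty$ proves the lower bound.

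For the upper bound, fix $\Pi$ and write $t^\circ(\Pi)=vL$ and $\beta(s)=b_s(\Pi)/L$. The derivative of $\mu$ with respect to the observation is $s\Sigma$. Stein's identity and the Gaussian Poincar\'e inequality give
$$b_s=\E\int\mu\,d(s^{-1/2}W),\qquad\E\|\mu-\E(\mu\mid\theta)\|^2\le s\,\E\tr\Sigma^2=-sL\beta'(s).$$
Let $\chi$ be the taut string of radius $r$ for $s^{-1/2}W$. By \eqref{parts} and the convexity of $\TV$,
$$\E\int\mu\,d(s^{-1/2}W-\chi)\le r\,\E\TV(\mu)\le rvL .$$
Since $\chi'$ is centered and independent of $\theta$,
$$\E\langle\mu,\chi'\rangle=\E\langle\mu-\E(\mu\mid\theta),\chi'\rangle\le\big(-sL\beta'(s)\big)^{1/2}\big(\E\|\chi'\|^2\big)^{1/2}.$$
Apply these bounds to long concatenations of $\Pi$, which have the same function $\beta$. Theorem \ref{thm:string} and scaling give $\E\|\chi'\|^2/L\to c_*/(rs)^2$. Hence
$$\beta\le rv+\frac1r\sqrt{-c_*\beta'/s}\qquad\text{for all }r,s>0 .$$
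Optimizing over $r$ gives $\beta^4\le-16c_*v^2\beta'/s$, that is, $(\beta^{-3})'\ge3s/(16c_*v^2)$. Integrating over $(0,1]$ yields $\beta(1)^3\le32c_*v^2/3$. Therefore $\kappa^3\le4c_*/3=\pi^2/18$.
\end{proof}

Call a prior \emph{$\zeta$-optimal} if $t^\circ(\Pi)\le L$ and $b(\Pi)\ge(2\kappa-\zeta)L$. Such priors exist for every $\zeta>0$, by rescaling. By concatenating and then padding with zeros, we can also make $L$ a multiple of any given positive number.

The next lemma shows that the boundary terms in $t^\circ$ do not affect the constant.

\begin{lemma}\label{lem:free}
Uniformly over priors on $[0,1]$ with $t(\Pi)\le t$, we have $b(\Pi)\le(2\kappa+o(1))t^{2/3}$ as $t\to\infty$. Consequently the following supremum is finite for every $a>0$, and
\begin{equation}\label{V}
V(a):=\sup_{\Pi\text{ on }[0,1]}\big[b(\Pi)-a\,t(\Pi)\big]\le\frac{32\kappa^3/27+o(1)}{a^2}\qquad\text{as }a\to0 .
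\end{equation}
\end{lemma}

\begin{proof}
Let $Q=(\lfloor\theta(0)\rfloor,\lfloor\theta(1)\rfloor)$, and let $\Pi_Q$ be the conditional prior. Concatenate $R$ independent draws from $\Pi_Q$, reversing every second one. Each joint adds at most $1$ to the variation. Apply \eqref{kappa} to $\sqrt s$ times this function and let $R\to\infty$. This gives
$$b_s(\Pi_Q)\le2\kappa s^{-2/3}(t(\Pi_Q)+1)^{2/3}.$$
Since $\|\theta\|_\infty\le\TV(\theta)$, the entropy of $Q$ is $O(\log(2+t))$. By \eqref{immse},
$$\int_0^1\big[b_s(\Pi)-\E b_s(\Pi_Q)\big]ds=2I(Q;Y)\le C\log(2+t).$$
The integrand is nonnegative, and Bayes risks decrease in $s$. Restricting the integral to $[1-\eta,1]$ and using Jensen's inequality,
$$b(\Pi)\le2\kappa(1-\eta)^{-2/3}(t+1)^{2/3}+C\eta^{-1}\log(2+t).$$
This proves the first claim. The second follows from $\sup_t(2\kappa t^{2/3}-at)=32\kappa^3/(27a^2)$.
\end{proof}

The last lemma is the key to Theorem \ref{thm:hist}. Cut $[0,L]$ into windows of length $\delta$. Let $\phi_j$ be the Haar function equal to $\pm\delta^{-1/2}$ on the two halves of the $j$th window, and zero elsewhere.

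\begin{lemma}\label{lem:haar}
For all $\delta,\beta\in(0,1)$ there are $\gamma,\zeta_0>0$ such that every $\zeta_0$-optimal prior, with $L$ a multiple of $\delta$, satisfies
$$\sum_{j=1}^{L/\delta}\bP\big(|\langle\mu,\phi_j\rangle|\le\gamma\big)\le2\beta L/\delta .$$
\end{lemma}

\begin{proof}
\emph{A scalar problem.} Let $u\sim\nu$ and $x=u+\xi$, with $\xi$ an independent standard normal. Let $d_\nu$ be the density of $x$, and let $\mu_\nu(x)=\E(u\mid x)$, which is nondecreasing. Put $A=72/(\beta^2\sqrt\delta)$.

Replace $u$ by $u+Ae$, where $e$ is an independent Bernoulli$(p)$ variable. By the conditional variance formula given $e$, the Bayes risk increases by
$$\Delta(\nu)=\int\frac{(1-p)d_\nu(x)\cdot p\,d_\nu(x-A)}{(1-p)d_\nu(x)+p\,d_\nu(x-A)}\,\big(A+\mu_\nu(x-A)-\mu_\nu(x)\big)^2\,dx\ \ge0 .$$
Let $\nu_0$ be the point mass at zero. By dominated convergence, $\Delta(\nu_0)/p\to A^2$ as $p\to0$. Fix $p$ with $\Delta(\nu_0)\ge pA^2/2$. We claim that there is $\gamma>0$ such that, for every finitely supported $\nu$,
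\begin{equation}\label{scalar}
\bP\big(|\mu_\nu(x)|\le\gamma\big)\ge\beta\quad\Longrightarrow\quad\Delta(\nu)\ge\beta pA^2/8 .
\end{equation}

Suppose not, and take counterexamples $\nu_i$ with $\gamma_i\to0$. The variable $x-\mu_{\nu_i}(x)=\E(\xi\mid x)$ has second moment at most one. So for large $i$, the interval
$$I_i=\big\{x:\ |\mu_{\nu_i}(x)|\le\gamma_i,\ |x|\le1+\sqrt{2/\beta}\big\}$$
has probability at least $\beta/2$. Along a subsequence, $I_i$ converges to an interval $I$, and $\nu_i$ converges vaguely to a subprobability measure $\nu$. The functions $d_{\nu_i}$ and $d_{\nu_i}\mu_{\nu_i}$ converge pointwise, because they are integrals of continuous functions of $u$ that vanish at infinity.

Since $d_{\nu_i}\le1$, we get $\int_Id_\nu\ge\beta/2$. In particular $I$ has positive length, and
$$\int u\,e^{xu-u^2/2}\,d\nu(u)=0$$
for $x$ in its interior. This Laplace transform is entire, so it vanishes identically. Hence $\nu=w\nu_0$ with $w\ge\beta/2$. Fatou's lemma gives $\liminf\Delta(\nu_i)\ge w\Delta(\nu_0)\ge\beta pA^2/4$. This contradiction proves \eqref{scalar}.

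\emph{Perturbing the prior.} Put $\zeta_0=pA\delta^{-3/2}$, and let $\Pi$ be $\zeta_0$-optimal. Let $\Pi'$ be the law of $\theta+A\sum_je_j\phi_j$, where the $e_j$ are Bernoulli$(p)$, independent of each other and of $\theta$. Each $\phi_j$ has mean zero and variation $4/\sqrt\delta$ on the line. So $t^\circ(\Pi')\le(1+4\zeta_0)L$. By \eqref{kappa} and $\kappa<1$,
\begin{equation}\label{cost}
b(\Pi')-b(\Pi)\le2\kappa(1+4\zeta_0)L-(2\kappa-\zeta_0)L\le9\zeta_0L .
\end{equation}

Under $\Pi$, let $\nu^{(j)}$ be the conditional law of $\langle\theta,\phi_j\rangle$ given the part of the observation orthogonal to $\phi_j$. Given that part, the $j$th coordinate is the scalar problem with prior $\nu^{(j)}$, and $\langle\mu,\phi_j\rangle=\mu_{\nu^{(j)}}(\int\phi_j\,dY)$.

Now split the Bayes risk of $\Pi'$ into the coordinates $\phi_j$ and their orthogonal complement. Revealing information can only lower each piece. For the $j$th coordinate, reveal all $e_l$ with $l\ne j$. For the complement, reveal all of them. We obtain
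$$b(\Pi')-b(\Pi)\ge\sum_j\E\Delta(\nu^{(j)}).$$
By \eqref{scalar} and \eqref{cost}, the expected number of $j$ for which $\nu^{(j)}$ satisfies the hypothesis of \eqref{scalar} is at most
$$\frac{72\zeta_0L}{\beta pA^2}=\frac{\beta L}{\delta}.$$
For every other $j$, the conditional probability that $|\langle\mu,\phi_j\rangle|\le\gamma$ is less than $\beta$. Adding the two contributions proves the lemma.
\end{proof}

\end{document}
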